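# POLYNOMIAL BIJECTIONS THAT PRESERVE INDEPENDENCE: A DARMOIS–SKITOVICH THEOREM FOR SOURCES WITH POSITIVE DENSITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An invertible polynomial mapping that keeps a Gaussian vector Gaussian is known to be affine. We show that this is a special case of a rigidity caused by independence. Suppose that a polynomial bijection of $\mathbb R^N$ turns independent sources, with almost everywhere positive densities, into independent outputs. Then it becomes an orthogonal matrix once each source and each output is separately Gaussianized. It can mix only those sources that a monotone polynomial makes Gaussian. No smoothness or moment condition is needed. If the inverse mapping is also a polynomial, the densities may be arbitrary and the mapping is affine. Hence mixtures with a polynomial inverse are separable by independence alone, provided that the sources have densities and at most one is Gaussian.

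***Index Terms***— Blind Source Separation, Nonlinear Independent Component Analysis, Polynomial Mappings, Identifiability, Darmois–Skitovich Theorem

## 1. INTRODUCTION

Linear mixtures of independent signals can be separated by making the outputs independent again [2]. The reason is the Darmois–Skitovich theorem [3]: if two linear forms in independent variables are independent, then every variable that occurs in both is Gaussian. General nonlinear mappings obey no such rule, and they can mix the sources while preserving their independence [4].

Ehsandoust, Rivet, Babaie-Zadeh and Jutten [1] proved that an invertible polynomial mapping with Gaussian input and Gaussian output is affine. They used this to linearize mixtures of Gaussian signals. Transformations preserving normality were studied earlier by Linnik and Eidlin [5, 6]. In these results, the laws on both sides are prescribed. We ask what remains when neither law is known: *which invertible polynomial mappings take independent sources to independent outputs?*

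We answer this completely for sources with almost everywhere positive densities, in every dimension and degree. The exceptional sources form a larger family than in the linear theory. They are those with density $k'(t)e^{-k(t)^2/2}/\sqrt{2\pi}$, where $k$ is a strictly increasing polynomial.

**Application to nonlinear blind source separation (BSS).** One observes $x=f(s)$ and seeks $g$ such that $y=g(x)$ has independent components. This recovers the sources only if independence forces $g\circ f$ to act on each source separately.

Such guarantees are known for restricted models, including post-nonlinear mixtures [7] and conformal maps [8]. They fail for volume-preserving maps [8]. Manring and Huang [9] treat real analytic mixtures of Laplace-like sources, using the points where the density is not differentiable. For polynomial mixtures of degree $L$, Ahuja et al. [10] obtain affine identifiability even for dependent sources. Their main hypothesis is a coefficient matrix of full column rank, which requires at least $\binom{N+L}{L}$ sensors. In probability theory, preservation of independence has been studied for particular families of maps [11, 12].

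To our knowledge, no earlier result covers all polynomial bijections. The guarantees below need only $N$ sensors, and they apply to smooth and nonsmooth densities alike.

Section 2 contains the theorems and their proofs. Section 3 derives a separation criterion. Section 4 gives examples that delimit the hypotheses, and Section 5 lists open questions.

## 2. THEORETICAL BASIS

**Definition.** A polynomial mapping $p:\mathbb R^N\to\mathbb R^N$ is *invertible* if it is bijective. Its inverse need not be a polynomial, and its Jacobian may vanish. It is *trivial* if, after reordering, each $p_i$ depends only on $s_i$. A source $s_j$ is *polynomially Gaussian* if $k(s_j)$ is Gaussian for some strictly monotone polynomial $k$.

Let $y=p(s)$, and let $\Phi$ be the standard normal distribution function. The marginal Gaussianizers are $G_j=\Phi^{-1}\circ F_{s_j}$ and $K_i=\Phi^{-1}\circ F_{y_i}$, where $F$ denotes a distribution function. We write $G$ and $K$ for the corresponding componentwise maps.

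**Theorem 1.** *Let $s_1,\dots,s_N$ be independent, with densities that are positive almost everywhere, and let $p$ be an invertible polynomial mapping. The outputs $y_1,\dots,y_N$ are independent if and only if*
$$K\circ p=O\,G$$
*for a constant orthogonal matrix $O$. In that case, $G_j$ and $K_i^{-1}$ are polynomials whenever $0<|O_{ij}|<1$.*

For whitened Gaussian inputs and outputs, $G$ and $K$ are the identity, and we recover the theorem of [1].

**Theorem 2.** *Let $s_1,\dots,s_N$ be independent, with arbitrary densities, and let $p$ be a polynomial mapping with a polynomial inverse. If the outputs are independent, then $p$ is affine. If moreover at most one source is Gaussian, then $p$ is trivial.*

Call $p$ *triangular* if, for some $1\le n<N$, there are $n$ outputs that together involve only $n$ sources. If $N\ge2$ and $p$ is not triangular, call it *fully coupled*. In that case every output involves at least two sources, and every source occurs in at least two outputs. Both theorems will follow by induction from this case.

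**Proposition 1.** *In the setting of Theorem 1, suppose that $p$ is fully coupled and the outputs are independent. Then*
$$p_i(s)=e_i\Big(\sum_j\Gamma_{ij}\,k_j(s_j)\Big),\tag{1}$$
*where $\Gamma$ is an invertible matrix, the $e_i$ and $k_j$ are strictly monotone polynomials, and every $k_j(s_j)$ is Gaussian.*

The proof occupies Sections 2.1–2.4. As in [1], it starts from the change of variables formula and examines it at infinity. Here the densities are unknown, so their behavior must first be extracted from that formula.

### 2.1. Regularity of the densities

By invariance of domain, $p$ is a homeomorphism, and every continuous, injective and proper self-map of $\mathbb R^n$ is onto. In particular, $q=\det(\partial p/\partial s)$ is a nonzero polynomial that does not change sign.

Write $p_i=e_i(v_i)$ with real polynomials $e_i,v_i$, where $e_i$ is univariate and $v_i$ has the least possible degree. The map $v$ is injective and proper, hence bijective. So each $e_i$ is bijective, and the $v_i(s)$ are independent. Replacing $p$ by $v$, we may assume that each $p_i$ is *noncomposite*: $p_i=e(v)$ implies $\deg e=1$.

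The outputs also have almost everywhere positive densities. Write $e^{-\phi_j}$ and $e^{-\psi_i}$ for the densities of $s_j$ and $y_i$. Then, almost everywhere,
$$\sum_i\psi_i(p_i(s))-\sum_j\phi_j(s_j)=\log|q(s)|.\tag{2}$$
We abbreviate the left side as $\sum_{n=1}^{2N}\chi_n(u_n)$, where $u_n$ runs through the $p_i$ and the $s_j$. Since $q\not\equiv0$ and $p$ is fully coupled, $du_n\wedge du_l\not\equiv0$ for $n\ne l$.

The first lemma uses Abel's elimination method. Regularity results of this kind are known for the functional equations of planar webs [13]. We give a full proof because we also need the behavior at infinity.

**Lemma 1.** *There is a finite set $E\subset\mathbb C$ such that each $\chi_n$ has a version analytic on $\mathbb R\setminus E$. Each of its germs continues analytically along every path in $\mathbb C\setminus E$. Near infinity, each branch is a polynomial in $\log t$ whose coefficients are convergent Puiseux series in $1/t$, with finitely many positive powers of $t$.*

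*Proof.* Fix $n$ and write $\chi=\chi_n$, $u=u_n$. Given an algebraic hypersurface, all but finitely many real levels of $u$ contain a point outside it. Indeed, the image under $u$ of its complement is semialgebraic and dense in $\mathbb R$.

*Continuity.* Near a point where $q$ and all $du\wedge du_l$ ($l\ne n$) are nonzero, take coordinates $(t,z)$ with $t=u$. Each $u_l(t,\cdot)$ is a submersion, so it maps Lebesgue measure on a small ball to a measure with uniformly bounded density. By Lusin's theorem, $t\mapsto\chi_l(u_l(t,\cdot))$ is continuous for convergence in measure. By (2), $\chi$ has a continuous version locally. Thus every $\chi_l$ is continuous off a finite set.

*Elimination.* Choose linear coordinates $x$ with $\partial(u,u_l)/\partial(x_1,x_2)\not\equiv0$ for all $l\ne n$. Let $X_l$ be the rational vector field in the span of $\partial_{x_1},\partial_{x_2}$ with $X_lu=1$ and $X_lu_l=0$.

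Off an algebraic hypersurface, we may differentiate (2) in the sense of distributions. Consider a linear combination of the derivatives $\chi_l^{(m)}(u_l)$ with rational coefficients. Dividing by its top coefficient and applying $X_l$ lowers its order, or removes it if the order is zero. Combinations with other indices keep their form. Removing the indices $l\ne n$ one after another therefore produces
$$F_0=\chi(u),\qquad F_\nu=X_{l_\nu}(F_{\nu-1}/\omega_\nu)=\sum_{m\le\nu}c_{\nu m}\,\chi^{(m)}(u),$$
with rational $\omega_\nu,c_{\nu m}$ and $c_{\nu\nu}\not\equiv0$. Since $\omega_1=1$, the first step turns $\log|q|$ into a rational function. So the last $F_\nu$ is rational.

For all but finitely many $t_0$, there is a point $s^0$ with $u(s^0)=t_0$ near which all these operations are regular. Then $\chi$ satisfies a nonsingular linear differential equation with analytic coefficients near $t_0$, and is analytic there.

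*Iterated integrals.* Let $\mathcal M$ be the field of meromorphic germs at $t_0$, and let $\mathcal A$ be its subfield of algebraic germs. Let $\mathcal I$ be the smallest $\mathcal A$-subspace of $\mathcal M$ that contains $1$ and contains a germ whenever it contains its derivative. Elements of $\mathcal I$ have the asserted continuation and expansion, because these properties survive the defining operations. There are only finitely many intervals to consider, so it suffices to prove $\chi\in\mathcal I$.

An *arc* is an analytic germ $\gamma(t)$ with algebraic components, with $u(\gamma(t))=t$ and $\gamma(t_0)$ near $s^0$. The integral curves of $X_l$ are arcs, since $u_l,x_3,\dots,x_N$ are constant on them. They fill a neighborhood of $s^0$.

Let $\lambda:\mathcal M\to\mathcal A$ be $\mathcal A$-linear and zero on $\mathcal I$. For every arc,
$$\lambda(F_\nu\circ\gamma)=b\circ\gamma,\qquad b=\sum_m c_{\nu m}\cdot(\lambda\chi^{(m)})(u).$$
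If $F_\nu\circ\gamma\in\mathcal I$ for the integral curves of one $X_l$, then $b=0$ for every such $\lambda$. It follows that $F_\nu\circ\gamma\in\mathcal I$ for every arc.

This property holds for the last $F_\nu$, which is rational. If it holds for $F_\nu$, integration along the curves of $X_{l_\nu}$ gives it for $F_{\nu-1}$. It therefore holds for $F_0$, and $F_0\circ\gamma=\chi$. ∎

Consequently, at each end of the real line, each $\phi_j$ and $\psi_i$ is asymptotic to
$$c\,|t|^a(\log|t|)^\beta,\qquad a\in\mathbb Q,\quad \beta\in\{0,1,2,\dots\}.\tag{3}$$
Integrability of the density forces $c>0$, and either $a>0$, or $a=0$ and $\beta\ge1$. If $(a,\beta)=(0,1)$, the remainder is bounded, so $c>1$. The two ends may have different parameters.

### 2.2. Behavior at infinity

Given weights $w_j\ge0$, let $\deg_w$ denote the weighted degree. The *leading form* of a polynomial is the sum of its terms of top weighted degree. We use the following standard fact.

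**(F)** *Suppose that the weights are positive, and that the leading forms of $N$ nonconstant polynomials have no common zero in $\mathbb C^N\setminus\{0\}$. Then these polynomials define a proper self-map of $\mathbb C^N$, which is onto and has finite fibers.*

**Lemma 2.** *Every exponent $a$ in (3) is positive.*

*Proof.* Suppose that some source has an end with $a=0$. Let $\beta$ be the least logarithmic exponent among all such ends of sources. There are $c_j\in(0,\infty]$, not all infinite, such that
$$-T^{-\beta}\log\Pr(|s_j|\ge e^{\theta T})\longrightarrow c_j\theta^\beta\qquad(\theta>0,\ T\to\infty).$$
With the convention $\infty\cdot0=0$, put
$$\kappa_i=\min\Big\{\sum_jc_jw_j^\beta:\ w\ge0,\ \deg_wp_i\ge1\Big\}\in(0,\infty].$$
We have $|y_i|\le C\exp(T\deg_wp_i)$ for $w_j=T^{-1}\log^+|s_j|$. Truncate these weights at $\theta$ and round them down to an arbitrarily fine finite grid. A union bound and the independence of the sources then give
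$$\liminf_{T\to\infty}\,-T^{-\beta}\log\Pr(|y_i|\ge e^{\theta T})\ge\kappa_i\theta^\beta.\tag{4}$$

Choose $i$ with $\kappa_i<\infty$, a minimizer $w$, and $j$ with $w_j>0$. Another output $p_l$ involves $s_j$, so $\theta=\deg_wp_l>0$. Choose a small box on which the leading forms of $p_i$ and $p_l$ do not vanish, and on which each coordinate has the sign of the heavier tail of its source.

The vector $(e^{-w_mT}s_m)_m$ lies in this box with probability $\exp(-(\kappa_i+o(1))T^\beta)$. On that event, $|y_i|\ge ce^T$ and $|y_l|\ge ce^{\theta T}$ for a constant $c>0$. Independence of $y_i,y_l$ and (4) yield $\kappa_i\ge\kappa_i+\kappa_l\theta^\beta$, a contradiction.

Hence $\Pr(|s_j|>t)\le e^{-t^\delta}$ for some $\delta>0$ and all large $t$. The outputs are polynomials in the sources and satisfy a bound of the same form. This excludes $a=0$ for them too. ∎

The next lemma is the central step. It converts bijectivity over $\mathbb R$ into finiteness over $\mathbb C$.

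**Lemma 3.** *The map $p:\mathbb C^N\to\mathbb C^N$ has finite fibers.*

*Proof. Step 1: a scaling limit.* Change signs so that, for every source and output, the pair $(a,\beta)$ at $+\infty$ is lexicographically at most the pair at $-\infty$. Let $(a_j,\beta_j)$ be the pair of $\phi_j$ at $+\infty$, and put $r_j=H^{1/a_j}(\log H)^{-\beta_j/a_j}$. Define exponents $b_i$ and scales $R_i$ for $\psi_i$ in the same way. As $H\to\infty$, locally uniformly for $t\ne0$,
$$\frac{\phi_j(r_jt)}H\to I_j(t)=c_j^\pm|t|^{a_j},\qquad \frac{\psi_i(R_it)}H\to J_i(t)=d_i^\pm|t|^{b_i}.$$
Here $\pm$ is the sign of $t$. All constants are positive, and only $c_j^-$ and $d_i^-$ can be infinite.

Write $r\sigma=(r_j\sigma_j)_j$. At a generic $\sigma$ with positive entries, $|p_i(r\sigma)|$ has the order of the largest monomial $r^\alpha$ of $p_i$. By (2), $\psi_i(p_i(r\sigma))=O(H)$, so $r^\alpha=O(R_i)$. The ratio $r^\alpha/R_i$ is a product of powers of $H$ and $\log H$, so it equals $1$ or tends to $0$. Hence
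$$P_i(\sigma)=\lim_{H\to\infty}p_i(r\sigma)/R_i$$
exists coefficientwise. It is either zero or the leading form of $p_i$ for the positive weights $(1-\delta\beta_j)/a_j$, with $\delta>0$ small.

Let $D=\{\sigma:\sigma_j\ge0\text{ whenever }c_j^-=\infty\}$. We claim that
$$P(D)\supset[0,\infty)^N.\tag{5}$$
Fix $\eta\ge0$ and $0<\varepsilon<1$. For large $H$, the event that $y_i/R_i\in[\eta_i+\varepsilon,\eta_i+2\varepsilon]$ for all $i$ has probability at least $e^{-CH}$, with $C$ independent of $\varepsilon$. There is $\Lambda$, also independent of $\varepsilon$, such that $(s_j/r_j)_j$ lies within $\varepsilon$ of $D\cap[-\Lambda,\Lambda]^N$ with probability at least $1-e^{-2CH}$ for large $H$. The two events intersect. Letting $H\to\infty$ and then $\varepsilon\to0$ proves (5).

In particular, $Q=\det(\partial P/\partial\sigma)\not\equiv0$, and no $P_i$ is zero. The polynomial $Q$ is a limit of positive multiples of $q(r\sigma)$, so it does not change sign. Where $Q\ne0$, we have $\log|q(r\sigma)|=O(\log H)$. Dividing (2) by $H$ gives
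$$\sum_iJ_i(P_i(\sigma))=\sum_jI_j(\sigma_j)\quad\text{in }(0,\infty],\tag{6}$$
whenever $Q$, all $P_i$ and all $\sigma_j$ are nonzero.

*Step 2: a dichotomy.* Call $P_i$ *pure* if it depends on one variable only, so that $P_i=c\sigma_j^m$. We show that if $P_i$ is not pure, then $|P_i|^{b_i}$ is the square of a real polynomial.

First, $b_im'$ is an integer for the multiplicity $m'$ of each irreducible factor of $P_i$. To see this, consider a connected component of the part of the positive orthant where (6) holds. There, (6) is a relation among radicals of polynomials, with finite positive coefficients on both sides. Group two terms together when their ratio is rational. Radicals from distinct groups are linearly independent over $\mathbb C(\sigma)$, since they transform by distinct characters of a Galois group. So (6) holds group by group.

The groups are determined by the exponents of the irreducible factors modulo integers. They are therefore the same on every component. If some $b_im'$ is not an integer, the group of $|P_i|^{b_i}$ contains at most one term $\sigma_j^{a_j}$. By positivity, it contains exactly one. Hence $|P_i|^{b_i}\le C\sigma_j^{a_j}$ on the whole positive orthant. This makes $P_i$ pure, contrary to assumption.

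Next, by (5), the map $(P_l)_{l\ne i}$ sends the semialgebraic set $D\cap\{P_i=0\}$ onto a set containing $(0,\infty)^{N-1}$. By Sard's theorem, $D\cap\{P_i=0\}$ contains a smooth piece of hypersurface $Z$ on which the $P_l$, $l\ne i$, are positive and form coordinates.

After shrinking $Z$, it is cut out by a real irreducible factor $z$ of $P_i$, with $dz\ne0$. We may also assume that $P_i=z^mU$ with $U\ne0$ on $Z$, and that no coordinate $\sigma_j$ vanishes on $Z$ unless $z=\sigma_j$. Near $Z$, the Jacobian $Q$ equals $z^{m-1}$ times a nonvanishing function. Since $Q$ does not change sign, $m$ is odd.

Suppose that $d_i^-=\infty$. On the side of $Z$ where $P_i<0$, both sides of (6) are infinite. As $Z\subset D$, this forces $z=\sigma_j$ for some $j$, and $I_j$ is the only infinite term on the right. At generic points of that side, (2) gives
$$\psi_i(p_i(r\sigma))=\phi_j(r_j\sigma_j)+O(H),\qquad \phi_j(r_j\sigma_j)/H\to\infty.$$
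Compare two such points $\sigma,\sigma'$ with $\sigma_j=\sigma_j'$. By (3), $|P_i(\sigma)/P_i(\sigma')|^b=1$, where $b>0$ is the exponent of $\psi_i$ at $-\infty$. Again $P_i$ would be pure. Therefore $d_i^-<\infty$, and (6) is finite on both sides of $Z$.

If $z$ is not a coordinate, (6) shows that $d_i^\pm|z|^{mb_i}|U|^{b_i}$ extends analytically across $Z$. If $z=\sigma_j$, differentiate (6) in another variable $\sigma_n$ that occurs in $P_i$. Then $d_i^\pm|z|^{mb_i}\,\partial_n|U|^{b_i}$ extends analytically and is not identically zero.

In either case, along a suitable transversal, $d_i^\pm|z|^{mb_i}$ is meromorphic at $z=0$ and positive on both sides. So $mb_i$ is an even integer. Since $m$ is odd, all the integers $m'b_i$ are even. Thus $|P_i|^{b_i}=S_i^2$ for a real polynomial $S_i$ with the same complex zeros as $P_i$.

*Step 3: common zeros.* Let $P(\sigma^*)=0$ with $\sigma^*\in\mathbb C^N$. If $\sigma_j$ is the variable of a pure $P_i$, then $\sigma_j^*=0$. For any other $j$, differentiate (6) on a small open subset of the positive orthant:
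$$c_j^+a_j\sigma_j^{a_j-1}=\sum_{P_i\text{ not pure}}2d_i^\pm S_i\,\partial_jS_i .$$
The right side is a polynomial, so this is a polynomial identity. Evaluating it at $\sigma^*$ gives $\sigma_j^*=0$. Hence $\sigma^*=0$, and (F) applies. ∎

### 2.3. Reduction to a polynomial identity

By Lemma 3, at most one $p_i$ is constant on a given irreducible hypersurface of $\mathbb C^N$. Clearly the same holds for the $s_j$.

**Lemma 4.** *There are real univariate polynomials $A_j,B_i$, of positive even degrees and with positive leading coefficients, such that*
$$\sum_iB_i(p_i(s))=\sum_jA_j(s_j).\tag{7}$$
*Moreover, each irreducible factor of $q$ over $\mathbb C$ divides some $p_i-c$ or some $s_j-c$, with $c\in\mathbb C$.*

*Proof.* Let $\Sigma=\{q=0\}\cup\bigcup_nu_n^{-1}(E)\subset\mathbb C^N$, and let $\Sigma'$ be its singular locus. Near a real point outside $\Sigma$, the functions $h_n=\chi_n'(u_n)$ satisfy
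$$\sum_nh_n\,du_n=dq/q.\tag{8}$$
By Lemma 1, they continue along every path in $\mathbb C^N\setminus\Sigma$, and (8) persists.

Let $x\in\Sigma\setminus\Sigma'$. If $u_n(x)\in E$, then $u_n$ is constant on the component of $\Sigma$ through $x$. This happens for at most two indices. Every branch of every other $h_n$ is holomorphic at $x$. Since the $du_n$ are pairwise generically independent, (8) can be solved for the remaining one or two functions. They are therefore meromorphic at $x$.

The set $\Sigma'$ has complex codimension at least two, so its complement is simply connected. Hence the $h_n$ are single-valued and meromorphic there. In particular, the germ of $\phi_j'$ extends to a meromorphic function on $\mathbb C$. By Lemma 1 it has polynomial growth at infinity, so it is rational. As $q\not\equiv0$, equation (8) then shows that all $h_n$ are rational.

These rational functions do not depend on the real starting point. Indeed, near a real point of $\Sigma\setminus\Sigma'$, all but at most two of the original $h_n$ are analytic, and they determine the others. Also, $\mathbb R^N\setminus\Sigma'$ is connected.

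We now use the Gordan–Noether theorem [14, §1.2]: a subfield of $\mathbb R(s)$ of transcendence degree one over $\mathbb R$ that contains a nonconstant polynomial equals $\mathbb R(v)$ for a polynomial $v$. Apply it to the field generated by $p_i$ and $\psi_i'(p_i)$. Then $p_i=e(v)$ with $e$ rational. Since $v$ takes every complex value, $e$ is a polynomial. Since $p_i$ is noncomposite, $\deg e=1$. Thus $\psi_i'$ is rational too.

By partial fractions, $\phi_j'$ and $\psi_i'$ are derivatives of real rational functions $A_j$ and $B_i$, plus sums of simple poles. Equation (8) now expresses $d(\sum B_i(p_i)-\sum A_j(s_j))$ as a constant linear combination of forms $d\pi/\pi$, with $\pi$ irreducible. The differential of a rational function has no residues, so all coefficients vanish. This proves the statement about $q$, and gives (7) after a constant is adjusted.

Suppose that $B_i$ has a pole at $c\in\mathbb C$. Along each component of $\{p_i=c\}$, the pole in (7) must be matched by some $A_j(s_j)$. So $p_i-c=\prod_jg_j(s_j)$ for univariate polynomials $g_j$, at least two of which are nonconstant. At a root of $g_j$, the leading Laurent coefficient of $B_i(p_i)$ in $s_j$ is a nonzero multiple of a negative power of $\prod_{n\ne j}g_n(s_n)$. It is nonconstant, whereas the Laurent coefficients of $A_j$ are constants. All other terms are regular along this hyperplane, which is a contradiction.

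So the $B_i$ are polynomials, and by (7) so are the $A_j$. Finally, $\phi_j=A_j+O(\log|t|)$ and $\psi_i=B_i+O(\log|t|)$ at both ends. Lemma 2 gives the claims about degrees and signs. ∎

### 2.4. Proof of Proposition 1

The ordinary degrees of $A_j$ and $B_i$ are $a_j$ and $b_i$. From now on, $\deg$ refers to the weights $w_j=1/a_j$, and a bar denotes a leading form.

The leading forms of the $B_i(p_i)$ are nonnegative on $\mathbb R^N$ and cannot cancel. By (7), with positive constants,
$$\sum_{i:\ \deg p_i=1/b_i}d_i\,\bar p_i^{\,b_i}=\sum_jc_js_j^{a_j}.$$
Taking gradients shows that the forms $\bar p_i$ in this sum have no common complex zero except $0$. Hence all $N$ of them occur. By (F), their Jacobian is not identically zero, so
$$\deg p_i=1/b_i,\qquad \deg q=\sum_i1/b_i-\sum_j1/a_j.\tag{9}$$

Let $W_i$ be a real greatest common divisor of the partial derivatives of $p_i$, and write $\partial_jp_i=W_i\Xi_{ij}$. Then $q=\det\Xi\cdot\prod_iW_i$. The polynomial $W_i$ divides $\sum_jw_js_j\partial_jp_i$, whose leading form is $\bar p_i/b_i$. Thus $\bar W_i$ divides $\bar p_i$.

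Let $\pi$ be an irreducible factor of $q$ that is not a multiple of any $s_j-c$. By Lemma 4, it divides some $p_i-c$, say with multiplicity $m$. By Lemma 3, the other $p_l$ are local coordinates at generic points of $\{\pi=0\}$. So $\pi$ has multiplicity exactly $m-1$ in $q$. Since $\pi^{m-1}$ divides $W_i$, the factor $\pi$ does not divide $\det\Xi$. Consequently
$$\det\Xi=\prod_j\xi_j(s_j)$$
for real univariate polynomials $\xi_j$.

Define
$$V_i=B_i'(p_i)\,W_i,\qquad k_j=A_j'/\gcd(A_j',\xi_j),$$
with $k_j$ normalized to be monic. The form $\bar V_i$ is a constant multiple of $\bar p_i^{\,b_i-1}\bar W_i$, and has the same zeros as $\bar p_i$. By (F), $V:\mathbb C^N\to\mathbb C^N$ is onto and has finite fibers.

Differentiating (7) gives $A_j'(s_j)=\sum_iV_i\Xi_{ij}$. By Cramer's rule, $V_i\prod_j\xi_j$ is zero in $\bigotimes_j\mathbb R[s_j]/(A_j')$. In the $j$th factor, the kernel of multiplication by $\xi_j$ is generated by $k_j$. The kernel of the tensor product of these maps is therefore generated by $k_1,\dots,k_N$. So each $V_i$ lies in the ideal $(k_1(s_1),\dots,k_N(s_N))$. Since $V$ has a zero, no $k_j$ is constant. Successive division by the $k_j$ gives
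$$V_i=\sum_j\Gamma_{ij}(s)\,k_j(s_j),\qquad \deg(\Gamma_{ij}k_j)\le\deg V_i.\tag{10}$$
On the other hand, (9) yields
$$\sum_j\deg k_j\ \ge\ \sum_j\Big(1-\frac1{a_j}\Big)-\deg\det\Xi\ =\ \sum_i\Big(1-\frac1{b_i}+\deg W_i\Big)=\sum_i\deg V_i.\tag{11}$$

Order both families by increasing degree. If $\deg k_n>\deg V_n$, then by (10), $V_1,\dots,V_n$ vanish wherever $k_1,\dots,k_{n-1}$ do. The map $V$ would send a set of dimension $N-n+1$ into one of dimension $N-n$, which is impossible. So $\deg k_n\le\deg V_n$ for all $n$, and (11) forces equality.

Let $n$ be the number of $k_j$ of least degree. For $i\le n$, equation (10) expresses $V_i$ as a combination of $k_1,\dots,k_n$ with constant coefficients. Every variable of $p_i$ occurs in $V_i$. Since $p$ is not triangular, $n=N$. For the same reason, each row of the constant matrix $\Gamma$ has at least two nonzero entries.

Write $\bar k_j=s_j^{m_j}$. The form $\bar V_i=\sum_j\Gamma_{ij}s_j^{m_j}$ is squarefree, because a repeated factor would divide $s_j^{m_j-1}$ for two different $j$. It is also a constant multiple of $\bar p_i^{\,b_i-1}\bar W_i$, where $\bar W_i$ divides $\bar p_i$. Hence $b_i=2$ and $W_i$ is constant. So $p_i$ is an affine function of $V_i$, which gives (1) once the $e_i$ are restored.

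Since $p$ is bijective, $\Gamma$ is invertible and each $k_j$ is strictly monotone. Each column of $\Gamma$ has at least two nonzero entries. The Darmois–Skitovich theorem now shows that every $k_j(s_j)$ is Gaussian. ∎

### 2.5. Proofs of the theorems

We first describe the triangular case. After reordering, write $p(s',s'')=(p'(s'),p''(s',s''))$. For fixed $s'$, the map $p''(s',\cdot)$ is injective and proper, hence bijective. It follows that $p'$ is bijective. If the outputs are independent, then $y''$ is independent of $y'$, and therefore of $s'$. Thus:

**(T)** *For almost every $s'$ under its law, $p''(s',\cdot)$ maps the law of $s''$ to the law of $y''$.*

*Proof of Theorem 1.* The condition is sufficient because $OG(s)$ is a standard Gaussian vector. We prove necessity and the last assertion by induction on $N$. For $N=1$, the map $p$ is monotone and $O=\pm1$.

If $p$ is fully coupled, apply Proposition 1. Then $G_j$ is an affine function of $k_j$, and $K_i$ is an affine function of $e_i^{-1}$. So $G_j$ and $K_i^{-1}$ are polynomials. The map $K\circ p\circ G^{-1}$ is affine and preserves the standard Gaussian law, so it is orthogonal.

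If $p$ is triangular, (T) and the induction hypothesis give
$$\|K''(p''(s',s''))\|=\|G''(s'')\|$$
for Lebesgue almost every $s'$ and all $s''$. The homeomorphisms $K''$ and $G''$ do not depend on $s'$. For fixed $s''$, the polynomial $p''(\cdot,s'')$ is therefore bounded, hence constant. So $p$ splits into two separate blocks, and the induction hypothesis applies to each. ∎

*Proof of Theorem 2.* Now $q$ is a nonzero constant. We again use induction, the case $N=1$ being clear.

Suppose that $p$ is triangular. The inverses of $p'$ and $p''(s',\cdot)$ can be read off from $p^{-1}$, so they are polynomials. By (T) and induction, there is a set of $s'$ of positive Lebesgue measure on which $p''(s',\cdot)$ is affine and maps the law of $s''$ to that of $y''$. Fix $s_0'$ in this set, and put $L_{s'}=p''(s_0',\cdot)^{-1}\circ p''(s',\cdot)$.

The affine bijections that preserve a probability density form a compact group. Indeed, the group is closed, and an unbounded sequence in it would, after normalization, accumulate at a nonzero affine map that vanishes almost surely. This compact group preserves the squared distance $\Omega$ to some point, in some Euclidean norm.

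The identity $\Omega\circ L_{s'}=\Omega$ is polynomial in $s'$ and holds on a set of positive measure. So it holds for all $s'$. Then $L_{s'}(s'')$ is bounded in $s'$, hence constant. Again $p$ splits into blocks, and induction gives both assertions.

Suppose that $p$ is fully coupled. Each $p_i-c$ is irreducible, being the image of $y_i-c$ under a ring automorphism, and it involves at least two variables. So neither of $p_i-c$ and $s_j-t$ divides the other. Thus no $p_i$ is constant on a hyperplane $\{s_j=t\}$, and the same holds for $p^{-1}$.

Let $\rho_j$ and $\tau_i$ be the source and output densities. Almost everywhere,
$$\prod_j\rho_j(s_j)=|q|\prod_i\tau_i(p_i(s)).\tag{12}$$
Fix $j$ and a value $t_0$ of $s_j$. In the other variables, choose a small ball of positive probability on which all $p_i(t_0,\cdot)$ are submersions. As in Lemma 1, the right side of (12) is continuous in $s_j$ near $t_0$, for convergence in measure on this ball. So $\rho_j$ has a continuous version on $\mathbb R$. By symmetry so does $\tau_i$, and (12) holds everywhere.

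The connected components of the sets where the two product densities are positive are open boxes. The map $p$ sends each source box onto an output box. If a source box had a facet, that facet would be mapped into finitely many hyperplanes $\{y_i=c\}$. Some $p_i$ would then be constant on a hyperplane $\{s_j=t\}$, which was excluded.

Hence all densities are positive, and Proposition 1 applies. Since $q$ is constant, the chain rule shows that the $e_i$ and $k_j$ in (1) are affine. So $p$ is affine and all sources are Gaussian. ∎

**Corollary 1.** *Consider independent sources with almost everywhere positive densities. Every invertible polynomial mapping with independent outputs is trivial if and only if at most one source is polynomially Gaussian.*

*Proof.* If $p$ is not trivial, some row of $O$ has two entries of modulus strictly between $0$ and $1$. The two corresponding $G_j$ are polynomials. Conversely, if $G_1$ and $G_2$ are polynomials, rotate the pair $(G_1(s_1),G_2(s_2))$ by $\pi/4$ and leave the other sources unchanged. ∎

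## 3. PROPOSED SEPARATION CRITERION

The algorithm of [1] is designed for a polynomial mixture $f$ whose inverse is a polynomial, say of degree at most $L$. We keep this model and replace non-Gaussianity by mutual information:
$$\underset{g\ \text{invertible polynomial},\ \deg g\le L}{\text{minimize}}\quad \mathrm{MI}\big(g_1(x),\dots,g_N(x)\big).\tag{13}$$
The minimum is zero and is attained at $f^{-1}$. The results above, applied to $p=g\circ f$, show that every global minimizer separates the sources in each of two situations:

- The densities are positive almost everywhere, and at most one source is polynomially Gaussian.
- The densities are arbitrary, at most one source is Gaussian, and $g$ is required to have a polynomial inverse. Here only order, scale and shift remain undetermined, as in linear BSS.

The second guarantee extends to any number $M\ge N$ of sensors.

**Corollary 2.** *Let $f,\tilde f:\mathbb R^N\to\mathbb R^M$ be polynomial mappings with polynomial left inverses. Let $s$ and $\tilde s$ each have independent components with densities, and suppose that $f(s)$ and $\tilde f(\tilde s)$ have the same law. Then $f=\tilde f\circ p$ for an affine bijection $p$, which is trivial if at most one $s_j$ is Gaussian.*

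*Proof.* Let $g,\tilde g$ be the left inverses, and put $p=\tilde g\circ f$. Almost surely, $f(s)$ lies in the image of $\tilde f$. So $\tilde f\circ p=f$ on a set of positive measure, and hence everywhere. This gives $(g\circ\tilde f)\circ p=\mathrm{id}$, and by symmetry $p\circ(g\circ\tilde f)=\mathrm{id}$. Since $p(s)$ has the law of $\tilde s$, Theorem 2 applies. ∎

The rank hypothesis of [10] provides a linear left inverse. For independent sources with densities, Corollary 2 needs only a polynomial one, which allows $M=N$.

## 4. EXAMPLES

**A separable mixture.** The mixture simulated in [1] is of the form
$$x=\big(s_1+h(s_1+s_2),\ s_2-h(s_1+s_2)\big),$$
with $h$ a polynomial. Its inverse is a polynomial because $x_1+x_2=s_1+s_2$. For logistic or Cauchy sources, every global minimizer of (13) separates it. For uniform or exponential sources, this holds among maps $g$ with a polynomial inverse.

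**Non-Gaussian sources that can be mixed.** Let $k(t)=t^3+t$, and let $s_1,s_2$ have density $(3t^2+1)e^{-k(t)^2/2}/\sqrt{2\pi}$. Neither source is Gaussian. Yet the cubic diffeomorphism $\big(k(s_1)+k(s_2),\,k(s_1)-k(s_2)\big)$ has independent outputs.

**Rational mappings are not rigid.** Identify $\mathbb R^2$ with $\mathbb C$. The map $z\mapsto z(1+\mathrm i|z|^2)/(1-\mathrm i|z|^2)$ is one of the familiar radius-dependent rotations [4, 8]. It is a nonlinear rational diffeomorphism with a rational inverse, and it preserves the standard Gaussian law.

**Injectivity on the support is not enough.** Let $s_1$ be uniform on $(0,1)$, and let $s_2$ have density $te^{-t}$ on $(0,\infty)$. The map $(s_1s_2,(1-s_1)s_2)$ is injective on $(0,1)\times(0,\infty)$ and produces independent exponential variables. This is the classical beta–gamma relation [11].

**Theorem 2 can fail with a discrete source.** The matrix
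$$U(t)=\begin{pmatrix}t&t^2-1\\1-t^2&t(2-t^2)\end{pmatrix}$$
has determinant $1$ and satisfies $U(\pm1)=\pm\mathrm{Id}$. So $p(s)=\big(s_1,\,U(s_1)(s_2,s_3)^T\big)$ has a polynomial inverse. If $s_1$ is a random sign and $s_2,s_3$ are symmetric, its outputs $(s_1,s_1s_2,s_1s_3)$ are independent.

**Corollary 2 needs the polynomial left inverses.** Let $z\in\mathbb C$ be standard Gaussian and independent of a real source $t$ with a density. The polynomial bijections $(t,(1+\mathrm it)z)$ and $(t,(1-\mathrm it)z)$ produce the same law. They do not differ by an affine change of the sources.

## 5. DISCUSSION AND FUTURE WORKS

For sources with almost everywhere positive densities, a polynomial bijection has essentially one way to mix them and keep them independent. It Gaussianizes some of them by univariate polynomials, rotates these, and then distorts each output separately. When the inverse is also a polynomial, only affine mappings remain, whatever the densities.

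We do not know whether positivity can be dropped for polynomial bijections without a polynomial inverse. The proof of Lemma 3 uses the tails, so bounded sources would need a different argument. Noninvertible mappings are also open, since (2) is then replaced by a sum over preimages. Finally, our results describe only the global minimizers of (13) under the exact law of the observations. Its local minima and its behavior with finitely many samples remain to be studied.
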